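\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Multiobjective control, Goh condition and type]{Infinite-dimensional multiobjective optimal control: the Goh condition and the type of the state space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We strengthen the Pontryagin principle of Hayek and Yilmaz for multiobjective problems in a Banach space $E$ with finitely many terminal constraints. Our assumptions are weaker than theirs and involve no second derivative. One system of multipliers satisfies all their conclusions and also Goh's bracket condition, for all balanced families of controls whose velocities are regular enough in time. The regularity needed is governed by the Rademacher type of $E$. If $\dim E=\infty$ and $0<\gamma<1$, H\"older continuity of exponent $\gamma$ suffices for all problems if and only if $E$ has some type $r>1/\gamma$. If the Taylor remainders of the data have order $\kappa\in[1,2[$, the critical exponent is $1/\kappa+1/\max(\kappa,r_E)-1$, where $r_E$ is the supremum of the types of $E$. The critical exponent itself does not suffice when $\kappa\ne r_E$.
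\end{abstract}
\maketitle
\noindent{\bf Mathematics Subject Classification 2020}: 49K27, 49K15, 90C29, 46B07.

\section{Introduction}
This paper concerns necessary conditions of Pareto optimality for continuous-time control problems whose state lies in a Banach space $E$. There are finitely many objectives and finitely many terminal constraints. Hayek and Yilmaz \cite{HY}, building on Blot and Yilmaz \cite{BY,BY1}, proved a Pontryagin principle for these problems under first-order assumptions. We show that those assumptions give a stronger conclusion, whose range depends on the geometry of $E$.

The additional conclusion is the condition of Goh \cite{Goh}: the adjoint function annihilates the Lie bracket of two directions in which the velocity can be varied both ways. It is classically derived in finite dimension from higher-order expansions, see Krener \cite{K}, Agrachev and Sachkov \cite{AS} and Aronna, Bonnans, Dmitruk and Lotito \cite{ABDL}. Controls on the boundary of the control set are treated by Frankowska and Tonon \cite{FT} and by Angrisani and Rampazzo \cite{AR2}. The closest work with little smoothness is that of Angrisani and Rampazzo \cite{AR1}, on autonomous control-affine systems in $\R^n$ with Lipschitz fields and set-valued brackets. They allow nondifferentiable data and more general targets, which we do not treat. In infinite dimension, second-order necessary conditions are given by Frankowska, Marchini and Mazzola \cite{FMM}.

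Our contribution concerns infinite dimension. Let $r_E\in[1,2]$ be the supremum of the Rademacher types of $E$. Let $\kappa\in[1,2]$ be the order of the Taylor remainders of the data along the optimal trajectory; $\kappa=1$ means that nothing is assumed beyond \cite{HY}. Put
\begin{equation}\label{crit}
\gamma^*(\kappa,r):=\frac1\kappa+\frac1{\max(\kappa,r)}-1 .
\end{equation}
Theorems \ref{thM} and \ref{thB} provide one system of multipliers which satisfies all the conclusions of \cite{HY}, and the Goh condition for all regular balanced families of controls (Definition \ref{defbal}). A family is regular, for instance, when its velocities are H\"older continuous in time with exponent greater than $\gamma^*(\kappa,r_E)$. The control space is any Hausdorff space, the system need not be affine in the control, and no constraint qualification is used.

Theorem \ref{thS} shows that, for $\kappa<2$, this exponent is optimal in \emph{every} infinite-dimensional space. For example, under the assumptions of \cite{HY} in an infinite-dimensional Hilbert space, a H\"older exponent $\gamma$ suffices exactly when $\gamma>1/2$. The only case which these theorems do not decide is the critical exponent itself when $\kappa=r_E$. To our knowledge, the link between the Goh condition and the type is new.

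We use several classical ideas: needle variations, relaxed controls and their approximation \cite{W}, oscillating variations which produce a bracket \cite{K,AS,AR1}, and Brouwer's theorem for equality constraints \cite{H,BY}. The difficulty specific to infinite dimension is that a small oscillation does not bring the state back to the optimal trajectory, and the defect can be much larger than the bracket. We repeat the oscillation many times with random signs. The brackets, being quadratic, add up, while the defects cancel at the rate given by the type. The counterexamples combine the theorem of Maurey and Pisier \cite{MP} with a dyadic approximation of the area in the manner of P.~L\'evy.

Section 2 fixes the notation and recalls the results that we quote. Section 3 describes the problems. The necessary conditions are stated in Section 4 and their sharpness in Section 5. Sections 6 and 7 contain the respective proofs.

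\section{Definitions and assumptions}
All Banach spaces are real, and $|S|$ is the Lebesgue measure of $S\subset\R$. We use the function spaces of \cite{BY,HY}. The elements of $NPC^0([0,T],U)$ are the piecewise continuous functions which are right-continuous on $[0,T[$ and left-continuous at $T$. The elements $x$ of $PC^1([0,T],\Omega)$ are continuous and piecewise continuously differentiable, and $\underline dx$ is the right derivative (the left derivative at $T$).

The symbol $D_2$ stands for the partial G\^ateaux differential in the state. A mapping is Hadamard differentiable at a point, with differential $D_H$, if its difference quotients converge to a bounded linear map uniformly on compact sets of directions. For locally Lipschitz mappings this is the same as G\^ateaux differentiability.

Let $\sigma_1,\sigma_2,\dots$ be independent symmetric random signs. The space $E$ has \emph{type} $r\in[1,2]$ if there is $C$ such that, for all finite families $(e_i)$ in $E$,
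\[
\mathbb E\Big\|\sum_i\sigma_ie_i\Big\|\le C\Big(\sum_i\|e_i\|^r\Big)^{1/r}.
\]
Every space has type 1, and $r_E$ denotes the supremum of the types of $E$. Adding or removing a finite-dimensional summand does not change the types. One has $r_E=\min(s,2)$ for $E=L^s(0,1)$ or $\ell^s$, $1\le s<\infty$, and $r_E=1$ for $E=C^0([0,1],\R)$.

We quote four results.
\begin{itemize}
\item \emph{L\'evy's inequality} \cite{LT}. If $S_k=\sum_{i\le k}\sigma_ie_i$, then $\mathbb P(\max_{k\le n}\|S_k\|>t)\le2\,\mathbb P(\|S_n\|>t)$.
\item \emph{Azuma's inequality} \cite{LT}. The sum of $n$ real martingale differences bounded by $c$ exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2nc^2))$.
\item \emph{Mazur's lemma} \cite[proof of Lemma 1.a.6]{LiT}. If $Z\subset E$ is a finite-dimensional subspace and $\delta>0$, there is a closed subspace $F$ of finite codimension with $\|e\|\le(1+\delta)\|e+e'\|$ for all $e\in Z$, $e'\in F$.
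\item \emph{The Maurey--Pisier theorem} \cite{MP}. If $\dim E=\infty$, then for all $n$ and $\delta>0$, $E$ has a subspace which is $(1+\delta)$-isomorphic to $\R^n$ with the $\ell^{r_E}$ norm.
\end{itemize}

Regularity in time will be measured as follows.

\begin{definition}\label{defflat}
Let $S\subset[0,T]$ be compact and $0\le\gamma\le1$. A curve $a\in C^0(S,E)$ is \emph{$\gamma$-flat} if there are an integer $d$ and a function $\vartheta$, with $\vartheta(\eps)\to0$ as $\eps\to0$, which have the following property. For each interval $Q$ of length $\eps$ there is a linear subspace $F_Q$ with $\dim F_Q\le d$ and $\dist(a(s),F_Q)\le\vartheta(\eps)\eps^\gamma$ for all $s\in Q\cap S$.
\end{definition}

Taking $F_Q=\R a(s_0)$ with $s_0\in Q\cap S$, we see that continuous curves are $0$-flat, and that H\"older curves of exponent greater than $\gamma$ are $\gamma$-flat. Restrictions of $C^1$ curves are $1$-flat (add $a'(s_0)$ to $F_Q$), and so are continuous curves in a finite-dimensional space. A finite linear combination of $\gamma$-flat curves with continuous scalar coefficients is $\gamma$-flat.

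\section{The multiobjective optimal control problems}
Let $T>0$, let $\Omega$ be an open subset of $E$, $\xi_0\in\Omega$, and let $U$ be a Hausdorff space. Let $l\ge1$ and $m,q\ge0$. The data are $f:[0,T]\times\Omega\times U\to E$, real functions $f_i^0$ on the same set, and real functions $g_i^0$, $g^\alpha$, $h^\beta$ on $\Omega$. With
\[
J_i(x,u):=g_i^0(x(T))+\int_0^Tf_i^0(t,x(t),u(t))\,dt,
\]
the Bolza problem is
\[
(\mathcal B)\left\{
\begin{array}{cl}
\text{Maximize}&(J_1(x,u),\dots,J_l(x,u))\\
\text{subject to}&x\in PC^1([0,T],\Omega),\ u\in NPC^0([0,T],U),\\
&\underline dx(t)=f(t,x(t),u(t))\text{ on }[0,T],\ x(0)=\xi_0,\\
&g^\alpha(x(T))\ge0\quad(1\le\alpha\le m),\\
&h^\beta(x(T))=0\quad(1\le\beta\le q).
\end{array}\right.
\]
The Mayer problem $(\mathcal M)$ is the case $f_1^0=\dots=f_l^0=0$. A \emph{process} is a pair $(x,u)$ which satisfies these constraints except perhaps the terminal ones. It is \emph{admissible} if it satisfies all of them.

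\begin{definition}\label{defopt}
An admissible process $(x_0,u_0)$ is a \emph{local weak Pareto optimal solution} if, for each compact $M\subset U$, there is $\delta>0$ such that no admissible $(x,u)$ with $u([0,T])\subset M$ and $|\{u\ne u_0\}|<\delta$ satisfies $J_i(x,u)>J_i(x_0,u_0)$ for all $i$.
\end{definition}

Pareto optimal and weak Pareto optimal solutions have this property. We now fix an admissible process $(x_0,u_0)$ and a number $\kappa\in[1,2]$, and we write $\hat f:=(f_1^0,\dots,f_l^0,f)$.

\medskip\noindent{\bf Conditions on the vector field.}
\begin{itemize}
\item[\bf(Av1)] $f$ is continuous, and $D_2f(t,x_0(t),\zeta)$ exists and is a norm-continuous function of $(t,\zeta)\in[0,T]\times U$.
\item[\bf(Av2)] For each compact $M\subset U$ there are $\delta,L>0$ such that $f(t,\cdot,\zeta)$ is $L$-Lipschitz on $\overline B(x_0(t),\delta)\subset\Omega$ for all $(t,\zeta)\in[0,T]\times M$.
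\end{itemize}
{\bf Condition on the integrands.}
\begin{itemize}
\item[\bf(Ai)] Each $f_i^0$ satisfies the analogues of (Av1) and (Av2).
\end{itemize}
{\bf Condition on the terminal functions.}
\begin{itemize}
\item[\bf(At)] $G:=((g_i^0)_i,(g^\alpha)_\alpha,(h^\beta)_\beta):\Omega\to\R^{l+m+q}$ is Hadamard differentiable at $x_0(T)$, and $h:=(h^\beta)_\beta$ is continuous near $x_0(T)$.
\end{itemize}
{\bf Condition on the remainders.}
\begin{itemize}
\item[\bf(Ar)$_\kappa$] If $\kappa=1$, nothing is required. If $\kappa>1$, then as $y\to0$
\begin{align*}
G(x_0(T)+y)-G(x_0(T))-D_HG(x_0(T))y&=O(\|y\|^\kappa),\\
\hat f(t,x_0(t)+y,\zeta)-\hat f(t,x_0(t),\zeta)-D_2\hat f(t,x_0(t),\zeta)y&=O(\|y\|^\kappa),
\end{align*}
uniformly for $t\in[0,T]$ and $\zeta$ in any compact subset of $U$.
\end{itemize}

\begin{remark}
In \cite{HY}, $\hat f$ is required to be Fr\'echet differentiable in the state along $x_0$, and G\^ateaux differentiable everywhere with a differential bounded on compact sets. The Lipschitz conditions above follow, by \cite[Lemma 2.8]{BY1}. Hence the assumptions of \cite{HY} imply ours with $\kappa=1$.
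\end{remark}

We set
\begin{align*}
A(t)&:=D_2f(t,x_0(t),u_0(t)),\\
a(t,\zeta)&:=f(t,x_0(t),\zeta)-f(t,x_0(t),u_0(t)),\\
B(t,\zeta)&:=D_2f(t,x_0(t),\zeta)-A(t).
\end{align*}
Thus $B(t,\zeta')a(t,\zeta)-B(t,\zeta)a(t,\zeta')$ is the Lie bracket at $x_0(t)$ of the fields $f(t,\cdot,\zeta)-f(t,\cdot,u_0(t))$ and $f(t,\cdot,\zeta')-f(t,\cdot,u_0(t))$.

\begin{definition}\label{defbal}
A \emph{balanced family} consists of a compact set $S\subset[0,T]$ containing no discontinuity of $u_0$, and of continuous functions $v_j:S\to U$ and $\nu_j:S\to\,]0,\infty[$, $1\le j\le j_0$, with $j_0\ge2$, such that
\[
\sum_j\nu_j(t)\big[\hat f(t,x_0(t),v_j(t))-\hat f(t,x_0(t),u_0(t))\big]=0\qquad(t\in S).
\]
We write $a_j(t):=a(t,v_j(t))$ and $B_j(t):=B(t,v_j(t))$. The family is \emph{$\gamma$-H\"older} if $a_1$ and $a_2$ are H\"older continuous with exponent $\gamma$. It is \emph{regular} if $a_1$ and $a_2$ are $\gamma^*(\kappa,r)$-flat for some $r$ such that $E$ has type $r$.
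\end{definition}

\begin{remark}\label{remreg}
By the observations after Definition \ref{defflat}, a balanced family is regular in each of the following cases:
\begin{itemize}
\item[(i)] it is $\gamma$-H\"older with $\gamma>\gamma^*(\kappa,r_E)$, which for $\kappa=1$ means $\gamma>1/r_E$;
\item[(ii)] $a_1$ and $a_2$ are finite linear combinations of $C^1$ curves with continuous coefficients;
\item[(iii)] $\kappa=2$, or $\dim E<\infty$.
\end{itemize}
\end{remark}

\section{Necessary conditions of Pareto optimality}
\subsection{The Mayer problem}
Let $H_M(t,\xi,\zeta,p):=p\cdot f(t,\xi,\zeta)$ for $p\in E^*$.

\begin{theorem}[Pontryagin--Goh principle for the Mayer problem]\label{thM}
Let $(x_0,u_0)$ be a local weak Pareto optimal solution of $(\mathcal M)$. Assume (Av1), (Av2), (At) and (Ar)$_\kappa$. Then there are $(\theta,\lambda,\mu)\in\R^l\times\R^m\times\R^q$ and $p\in PC^1([0,T],E^*)$ with the following properties.
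\begin{itemize}
\item[(NN)] $(\theta,\lambda,\mu)\ne0$.
\item[(Si)] $\theta_i\ge0$ and $\lambda_\alpha\ge0$ for all $i,\alpha$.
\item[(S$\ell$)] $\lambda_\alpha g^\alpha(x_0(T))=0$ for all $\alpha$.
\item[(TC)] $p(T)=(\theta,\lambda,\mu)\cdot D_HG(x_0(T))$.
\item[(AE.M)] $\underline dp(t)=-D_2H_M(t,x_0(t),u_0(t),p(t))$ on $[0,T]$.
\item[(MP.M)] For every $t\in[0,T]$, $u_0(t)$ maximizes $H_M(t,x_0(t),\cdot,p(t))$ over $U$.
\item[(CH.M)] $t\mapsto H_M(t,x_0(t),u_0(t),p(t))$ is continuous.
\item[(GC.M)] For every regular balanced family and almost every $t\in S$,
\[
p(t)\cdot\big(B_2(t)a_1(t)-B_1(t)a_2(t)\big)=0 .
\]
\end{itemize}
\end{theorem}

The first seven properties form the conclusion of \cite{HY}. The last one is the Goh condition. The multipliers depend neither on the family nor on $t$.

\subsection{The Bolza problem}
Let $H_B(t,\xi,\zeta,p,\theta):=\sum_i\theta_if_i^0(t,\xi,\zeta)+p\cdot f(t,\xi,\zeta)$. Given $\theta$ and a function $p$, put
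\[
K(t,\zeta):=D_2H_B(t,x_0(t),\zeta,p(t),\theta)-D_2H_B(t,x_0(t),u_0(t),p(t),\theta).
\]

\begin{theorem}[Pontryagin--Goh principle for the Bolza problem]\label{thB}
Let $(x_0,u_0)$ be a local weak Pareto optimal solution of $(\mathcal B)$. Assume (Av1), (Av2), (Ai), (At) and (Ar)$_\kappa$. Then there are $(\theta,\lambda,\mu)$ and $p\in PC^1([0,T],E^*)$ which satisfy (NN), (Si), (S$\ell$), (TC) and the following properties.
\begin{itemize}
\item[(AE.B)] $\underline dp(t)=-D_2H_B(t,x_0(t),u_0(t),p(t),\theta)$ on $[0,T]$.
\item[(MP.B)] For every $t\in[0,T]$, $u_0(t)$ maximizes $H_B(t,x_0(t),\cdot,p(t),\theta)$ over $U$.
\item[(CH.B)] $t\mapsto H_B(t,x_0(t),u_0(t),p(t),\theta)$ is continuous.
\item[(GC.B)] For every regular balanced family,
\begin{equation}\label{goh}
K(t,v_2(t))\cdot a_1(t)=K(t,v_1(t))\cdot a_2(t)\quad\text{for almost every }t\in S.
\end{equation}
\end{itemize}
\end{theorem}

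\begin{corollary}\label{coraff}
In Theorem \ref{thB}, suppose also that $U$ is a convex subset of a normed space, that $\hat f$ is affine in $\zeta$, and that each curve $t\mapsto f(t,x_0(t),\zeta)$ is H\"older continuous with an exponent greater than $\gamma^*(\kappa,r_E)$. Then, at every $t$ such that $u_0(t)$ is interior to $U$,
\[
K(t,\zeta')\cdot a(t,\zeta)=K(t,\zeta)\cdot a(t,\zeta')\qquad\text{for all }\zeta,\zeta'\in U.
\]
\end{corollary}

\begin{example}
Let $T=1$, $m=q=0$ and $E=\R^2\times E_0$, and let $U$ be the closed unit disc of $\R^2$. For $\Xi\in C^0([0,1],\mathcal L(\R^2,E_0))$ and $x=(\xi,\eta)$, consider
\begin{equation}\label{sys}
\underline d\xi(t)=u(t),\qquad\underline d\eta(t)=\Xi(t)u(t),\qquad x(0)=0 .
\end{equation}
Take $f_1^0=\det(\xi,\zeta)$, $f_2^0=-(1+t)\det(\xi,\zeta)$, and any $g_1^0,g_2^0$ with Hadamard differential zero at $0$. The null process satisfies the conclusions of \cite{HY} for every nonzero $\theta\ge0$, necessarily with $p=0$. Suppose that $E_0$ is a Hilbert space and that $\Xi$ is H\"older with exponent greater than $1/2$. The identity of Corollary \ref{coraff} reads $\theta_1=(1+t)\theta_2$ for all $t$, which contradicts (NN). So the null process is not a weak Pareto optimal solution. This argument needs the same weights $\theta$ at different times.
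\end{example}

\section{Sharpness of the necessary conditions}
For $0<\gamma\le1$, we say that $E$ has the property $\mathrm G(\kappa,\gamma)$ if Theorem \ref{thB} is true for all problems with state space $E$ when ``regular'' is replaced by ``$\gamma$-H\"older''.

\begin{theorem}\label{thS}
Let $\dim E=\infty$, $1\le\kappa<2$ and $0<\gamma\le\gamma^*(\kappa,r_E)$, the last inequality being strict if $\kappa=r_E$. For each $l\ge1$ there is a problem $(\mathcal B)$ with state space $E$ which has the following properties.
\begin{itemize}
\item[(i)] Its dynamics are \eqref{sys} with $\Xi$ H\"older of exponent $\gamma$, $U$ is the closed unit disc, and $\hat f$ is linear in $\zeta$.
\item[(ii)] The null process maximizes every objective. It satisfies (Ar)$_\kappa$ and the assumptions of \cite{HY}.
\item[(iii)] There is a $\gamma$-H\"older balanced family for which \eqref{goh} fails for all multipliers satisfying the other conclusions of Theorem \ref{thB}.
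\end{itemize}
\end{theorem}

\begin{corollary}\label{corchar}
Let $\dim E=\infty$.
\begin{itemize}
\item[(i)] For $0<\gamma<1$, $E$ has $\mathrm G(1,\gamma)$ if and only if $E$ has some type $r>1/\gamma$.
\item[(ii)] For $1\le\kappa<2$ with $\kappa\ne r_E$, $E$ has $\mathrm G(\kappa,\gamma)$ if and only if $\gamma>\gamma^*(\kappa,r_E)$. For $\kappa=r_E<2$ the same equivalence holds for all $\gamma\ne\gamma^*(\kappa,r_E)$.
\end{itemize}
\end{corollary}

In the excluded case the number $r_E$ does not always determine the answer.

\begin{proposition}\label{propend}
The space $\ell^1$ has $\mathrm G(1,1)$, and $\R^2\times L^1([0,1],\R^2)$ does not. Both have $r_E=1$.
\end{proposition}

We do not characterize the spaces which have $\mathrm G(\kappa,\gamma)$ for $\kappa=r_E<2$ and $\gamma=\gamma^*(\kappa,r_E)$.

\section{Proof of the necessary conditions}
\subsection{Proof of Theorem \ref{thM}}
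The first lemma provides loops of a fixed area under any given number of linear constraints.

\begin{lemma}\label{loop}
Let $\nu>0$, $\varphi_1,\dots,\varphi_D\in L^1([0,1],\R)$ and $b:=\nu^2/(4\pi(D+2)^2)$. There are continuous functions $w_1,w_2:[0,1]\to[-\nu,\nu]$ with $\int_0^1w_i\varphi_j=0$ for all $i,j$, whose primitives $W_i(\omega):=\int_0^\omega w_i$ satisfy
\begin{equation}\label{area}
\int_0^1W_i=\int_0^1w_iW_i=0,\qquad\int_0^1w_2W_1=-\int_0^1w_1W_2=b .
\end{equation}
\end{lemma}

\begin{proof}
Seek $w_1+\mathrm iw_2=\sum_{k=1}^{D+2}c_ke^{2\pi\mathrm ik\omega}$. The orthogonality relations and the equation $\sum c_k/k=0$ are $D+1$ complex linear conditions. Hence they have a solution with $\sum|c_k|=\nu$. Then $W_1+\mathrm iW_2=\sum c_ke^{2\pi\mathrm ik\omega}/(2\pi\mathrm ik)$ has mean zero and vanishes at $0$ and $1$. Integration by parts and Parseval's identity give $\int w_iW_i=0$ and
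\[
\int_0^1w_2W_1=-\int_0^1w_1W_2=\sum_k\frac{|c_k|^2}{4\pi k}\ge b .
\]
Multiplying both functions by a number in $]0,1]$ gives equality.
\end{proof}

Let $R(t,s)$ be the resolvent of $y'=A(t)y$, let $\Lambda:=D_HG(x_0(T))$, and put
\[
\mathcal R(s,y,\zeta):=f(s,x_0(s)+y,\zeta)-f(s,x_0(s),\zeta)-D_2f(s,x_0(s),\zeta)y .
\]
For $\zeta$ in a compact set, $\mathcal R$ is Lipschitz in $y$ near $0$, uniformly in $(s,\zeta)$. For fixed $(s,\zeta)$, its Hadamard differential at $y=0$ is zero.

Consider a regular balanced family. After multiplication of the weights by a constant, we assume that $\sum_j\nu_j\le1/2$. The set
\[
\mathcal K:=\{c_1a_1(s)+c_2a_2(s):s\in S,\ |c_1|,|c_2|\le1\}
\]
is compact. For small $\eps>0$ and $s\in S$, let $\chi_\eps(s)$ be the supremum of $\|\mathcal R(s,\eps'e,\zeta)\|/\eps'$ over $0<\eps'\le\eps$, $e\in\mathcal K$ and $\zeta\in\{u_0(s),v_1(s),\dots,v_{j_0}(s)\}$. The functions $\chi_\eps$ are lower semicontinuous and uniformly bounded, and they decrease pointwise to $0$ as $\eps\downarrow0$. We extend them by $0$ outside $S$.

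Call $t\in S\setminus\{T\}$ \emph{good} if it is a density point of $S$ and a Lebesgue point of $\chi_{1/i}$ for all large integers $i$. Almost every $t\in S$ is good. At a good point, by the monotonicity in $\eps$,
\begin{equation}\label{good}
|[t,t+\tau]\setminus S|+\int_t^{t+\tau}\chi_\eps(s)\,ds=o(\tau)\qquad\text{as }(\tau,\eps)\to(0,0).
\end{equation}

Let $\mathcal V$ be the set of the vectors $R(T,t)e$ of the following two kinds:
\begin{itemize}
\item \emph{needle vectors}, for which $t\in[0,T[$ and $e=a(t,\zeta)$ with $\zeta\in U$;
\item \emph{bracket vectors}, for which $t$ is a good point of a regular balanced family and $e=B_2(t)a_1(t)-B_1(t)a_2(t)$.
\end{itemize}
Exchanging the indices 1 and 2 shows that the opposite of a bracket vector is a bracket vector.

\begin{lemma}\label{key}
Let $V_1,\dots,V_N\in\mathcal V$. There are $b>0$, a compact $M\subset U$ and, for each small $\eps>0$, a number $\rho>0$ and processes $(x_z,u_z)$, $z\in[0,1]^N$, such that $u_z$ takes its values in $M$ and $z\mapsto x_z(T)$ is continuous. As $\eps\to0$ we have, uniformly in $z$, $\rho\to0$, $|\{u_z\ne u_0\}|\to0$, $x_z(T)\to x_0(T)$ and
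\begin{equation}\label{expan}
G(x_z(T))=G(x_0(T))+b\rho\sum_{k=1}^Nz_k\Lambda V_k+o(\rho).
\end{equation}
\end{lemma}

\begin{proof}
Write $V_k=R(T,t_k)e_k$. A needle index $k$ comes with a value $\zeta_k$. A bracket index $k$ comes with a family, which we denote by $S,v_j,\nu_j$ without showing $k$. Let $M$ be a compact set which contains the range of $u_0$, the $\zeta_k$ and the sets $v_j(S)$, and let $L$ be given by (Av2). Below, the constants $C$ and the symbols $O$, $o$ refer to $\eps\to0$. They are uniform in $z$, in the time variables, in the cells and in the signs under consideration.

\medskip\noindent\emph{Step 1: the scales.}
Since $\gamma^*(\kappa,\cdot)$ is nonincreasing, there is one type $r$ of $E$ such that all the curves $a_1,a_2$ involved are $\gamma$-flat with $\gamma:=\gamma^*(\kappa,r)$. Choose $d$ and $\vartheta=\vartheta(\eps)\ge\eps$ which serve for all of them in Definition \ref{defflat}. Put $n:=1$ if $\kappa\ge r$ and $n:=\lfloor\vartheta/\eps\rfloor$ if $\kappa<r$, and
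\[
\tau:=n\eps,\qquad\rho:=n\eps^2=\tau\eps,\qquad\Delta:=\vartheta\,n^{1/r}\eps^{1+\gamma}.
\]
If $\kappa\ge r$, then $\Delta=\vartheta\rho^{1/\kappa}$. If $\kappa<r$, then $\vartheta/2\le\tau\le\vartheta$ and $0<1/\kappa-1/r\le1/2$, so that $\Delta=\vartheta\tau^{1/r-1/\kappa}\rho^{1/\kappa}\le\sqrt{2\vartheta}\,\rho^{1/\kappa}$. In both cases
\begin{equation}\label{scales}
\tau\to0,\qquad\rho=o(\eps),\qquad\Delta=o(\rho^{1/\kappa}).
\end{equation}
The \emph{slots} are the intervals $I_k:=[t_k+(k-1)\tau,t_k+k\tau[$. For small $\eps$ they are disjoint, they end before $T$, and $u_0$ is continuous on each $[t_k,t_k+N\tau]$. We cut each bracket slot into $n$ \emph{cells} $Q=[s_Q,s_Q+\eps[$.

Let $A^\eps:=A+\sum_j\nu_jB_j$ on $S\cap I_k$ for each bracket index $k$, and $A^\eps:=A$ elsewhere. Let $R^\eps$ be its resolvent. Since $\int_0^T\|A^\eps-A\|=O(\tau)$, we have $R^\eps=R+O(\tau)$.

\medskip\noindent\emph{Step 2: the relaxed controls.}
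Fix $\nu\in\,]0,1/2]$ smaller than all the weights $\nu_1,\nu_2$ involved, and let $b$ be given by Lemma \ref{loop} with $D:=2(d+l+m+q)$. Let $Q$ be a cell. For $i=1,2$, there is a measurable simple function $\tilde a_i$ on $Q\cap S$, with values in a space of dimension at most $d$, such that $\|a_i-\tilde a_i\|\le2\vartheta\eps^\gamma$.

We apply Lemma \ref{loop} to the coordinates of $\tilde a_i$ and of $\Lambda R^\eps(T,\cdot)a_i$, $i=1,2$, extended by zero and written in the variable $\omega=(s-s_Q)/\eps$. We obtain functions $w_i^Q$ with primitives $W_i^Q$. Set $\tilde w_i(s):=w_i^Q(\omega)$ on $Q\cap S$ and $\tilde w_i:=0$ on $Q\setminus S$. Then
\begin{equation}\label{orth}
\int_Q\tilde w_i(s)\Lambda R^\eps(T,s)a_i(s)\,ds=0,\qquad\Big\|\int_Q\tilde w_ia_i\Big\|\le\vartheta\eps^{1+\gamma}.
\end{equation}

Attach a sign $\sigma_Q$ to each cell, and let $z\in[0,1]^N$. We define a probability measure $\mathfrak m_s$ on $M$ as follows.
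\begin{itemize}
\item On a needle slot $I_k$, put the mass $b\eps z_k$ at $\zeta_k$.
\item On $Q\cap S$, where $Q\subset I_k$, put the mass $\nu_1+\sigma_Qz_k\tilde w_1$ at $v_1(s)$, the mass $\nu_2+\sigma_Q\tilde w_2$ at $v_2(s)$, and the mass $\nu_j$ at $v_j(s)$ for $j\ge3$.
\item At every time, put the remaining mass at $u_0(s)$.
\end{itemize}
All these masses are nonnegative, by the choice of $\nu$ and because $\sum\nu_j\le1/2$.

Let $x_0+y$, with $y=y_z$, solve $x'=\int f(s,x,\zeta)\,\mathfrak m_s(d\zeta)$, $x(0)=\xi_0$, in integral form. As the families are balanced, this equation reads
\begin{equation}\label{ode}
y'=A^\eps y+\psi+\Psi y+\mathcal R^\eps(s,y),\qquad y(0)=0 .
\end{equation}
Here $\mathcal R^\eps(s,y):=\int\mathcal R(s,y,\zeta)\,\mathfrak m_s(d\zeta)$, and
\[
(\psi,\Psi):=\begin{cases}
b\eps z_k\,\big(a(s,\zeta_k),\,B(s,\zeta_k)\big)&\text{on a needle slot }I_k,\\
\sigma_Q\,\big(z_k\tilde w_1a_1+\tilde w_2a_2,\ z_k\tilde w_1B_1+\tilde w_2B_2\big)&\text{on }Q\cap S,\ Q\subset I_k,\\
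(0,0)&\text{elsewhere.}
\end{cases}
\]
We have $\int_0^T\|\psi\|=O(\tau)$ and, as long as $x_0+y$ stays in the balls of (Av2),
\begin{equation}\label{lip}
\|y'-\psi\|\le L\|y\| .
\end{equation}
By Picard's theorem and Gronwall's lemma, for small $\eps$ and for all signs, $y_z$ exists on $[0,T]$, and
\begin{equation}\label{crude}
\|y_z\|_\infty\le C\tau,\qquad\|y_z-y_{z'}\|_\infty\le C|z-z'| .
\end{equation}

\medskip\noindent\emph{Step 3: the main terms.}
On a needle slot, the right-continuity of $u_0$ and \eqref{crude} give, for $t\in[0,T]$,
\begin{equation}\label{needle}
\int_{I_k}R^\eps(t,s)(\psi+\Psi y)(s)\,ds=b\rho z_kR(t,t_k)e_k+o(\rho).
\end{equation}
Now let $I_k$ be a bracket slot. On $S\cap I_k$ we have $a_i=a_i(t_k)+o(1)$ and $B_i=B_i(t_k)+o(1)$. For $s$ in a cell $Q\subset I_k$, put
\[
e_Q(s):=\sigma_Q\big(z_kW_1^Q(\omega)a_1(t_k)+W_2^Q(\omega)a_2(t_k)\big)\in\mathcal K .
\]
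The definition of $\psi$, together with \eqref{lip} and \eqref{crude}, gives
\begin{equation}\label{profile}
\begin{aligned}
\int_{s_Q}^s\psi&=\eps e_Q(s)+o(\eps)+O(|Q\setminus S|),\\
y(s)-y(s_Q)&=\eps e_Q(s)+o(\eps)+O(|Q\setminus S|).
\end{aligned}
\end{equation}
By \eqref{area}, with $a_i$ and $B_i$ evaluated at $t_k$,
\[
\int_0^1(z_kw_1^QB_1+w_2^QB_2)(z_kW_1^Qa_1+W_2^Qa_2)\,d\omega=bz_ke_k .
\]
Since $\sigma_Q^2=1$, the integral of $R^\eps(t,s)\Psi(s)(y(s)-y(s_Q))$ over $Q$ is therefore $b\eps^2z_kR(t,t_k)e_k+o(\eps^2)+O(\eps|Q\setminus S|)$. We add over the $n$ cells and use $|I_k\setminus S|=o(\tau)$, which follows from \eqref{good}. This gives
\begin{equation}\label{bracket}
\sum_{Q\subset I_k}\int_QR^\eps(t,s)\Psi(s)\big(y(s)-y(s_Q)\big)\,ds=b\rho z_kR(t,t_k)e_k+o(\rho).
\end{equation}

\medskip\noindent\emph{Step 4: use of the type.}
Let the signs be independent and symmetric. The functions $\tilde w_i$ depend neither on the signs nor on $z$. By \eqref{orth} and the type inequality, $\mathbb E\|\sum_{Q\subset I_k}\sigma_Q\int_Q\tilde w_ia_i\|\le C\Delta$ for each bracket index $k$ and $i=1,2$. By the inequalities of Markov and L\'evy, there is an event $\mathcal E$ of probability at least $1/2$ on which all the partial sums, in chronological order, of these finitely many sums are $O(\Delta)$.

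Put $\bar\Delta:=\Delta+\rho$ and $Y(t):=\int_0^t\psi$. On $\mathcal E$ we have $Y(t)=O(\bar\Delta)$ if $t$ is not interior to a cell, and $Y(t)=O(\bar\Delta+\eps)$ for all $t$. Thus $\int_0^T\|Y\|=O(\bar\Delta)$. By \eqref{lip} and Gronwall's lemma, $\|y-Y\|_\infty=O(\bar\Delta)$. Hence there is $C_0$ such that, on $\mathcal E$ and for all $z$,
\begin{equation}\label{size}
\|y(t)\|\le C_0\bar\Delta\ \text{ if $t$ is not interior to a cell},\qquad\|y\|_\infty\le C_0(\bar\Delta+\eps).
\end{equation}
In Steps 5 and 6 we choose signs in $\mathcal E$, independent of $z$, such that
\begin{equation}\label{goal}
G(x_0(T)+y_z(T)+e)=G(x_0(T))+b\rho\sum_kz_k\Lambda V_k+o(\rho)
\end{equation}
uniformly in $z$ and in $\|e\|\le\rho^2$.

\medskip\noindent\emph{Step 5: the case $\kappa=1$.}
Take any signs in $\mathcal E$. Here $\Delta=o(\rho)$ and $\bar\Delta=O(\rho)=o(\eps)$. Let $I_k$ be a bracket slot. We show that its three remaining contributions to the variation of constants formula for \eqref{ode} are $o(\rho)$.

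First, $\sum_Q\int_Q\|\Psi(s)y(s_Q)\|\,ds=O(\tau\rho)$ by \eqref{size}.

Secondly, let $Y_k(s):=\int_{I_k\cap[0,s]}\psi$. Integration by parts gives
\[
\int_{I_k}R^\eps(t,s)\psi(s)\,ds=O(\Delta)+\int_{I_k}R^\eps(t,s)A^\eps(s)Y_k(s)\,ds .
\]
We have $Y_k=O(\eps)$. By \eqref{profile} and $\int W_i^Q=0$, we also have $\int_QY_k=o(\eps^2)+O(\eps|Q\setminus S|)$, so that $\int_{I_k}Y_k=o(\rho)$. The operator $R^\eps(t,s)A^\eps(s)$ is bounded, and on $S\cap I_k$ it is independent of $s$ up to $o(1)$. As $|I_k\setminus S|=o(\tau)$, the displayed quantity is $o(\rho)$.

Thirdly, $y(s)=\eps e_Q(s)+o(\eps)+O(|Q\setminus S|)$ on $Q$. Since $\mathcal R$ is Lipschitz in $y$, \eqref{good} yields
\[
\int_{I_k}\|\mathcal R^\eps(s,y(s))\|\,ds\le\eps\int_{I_k}\chi_\eps+C\eps|I_k\setminus S|+o(\rho)=o(\rho).
\]

Let $I^*:=\bigcup_k[t_k,t_k+N\tau]$. On the part of $I^*$ outside the bracket slots, $\mathcal R^\eps(s,y(s))=O(\rho)$, which contributes $O(\tau\rho)$. Put $\bar y(t):=b\sum_{t_k<t}z_kR(t,t_k)e_k$. With \eqref{needle} and \eqref{bracket}, we obtain for $t\notin I^*$
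\[
y(t)-\rho\bar y(t)=\int_{[0,t]\setminus I^*}R^\eps(t,s)\mathcal R(s,y(s),u_0(s))\,ds+o(\rho).
\]
The values of $\bar y$ lie in a compact set independent of $z$ and $\eps$. By dominated convergence, $\int_0^T\|\mathcal R(s,\rho\bar y(s),u_0(s))\|\,ds=o(\rho)$. Hence, for $t\notin I^*$,
\[
\|y(t)-\rho\bar y(t)\|\le C\int_{[0,t]\setminus I^*}\|y-\rho\bar y\|+o(\rho).
\]
Gronwall's lemma gives $y(T)=b\rho\sum_kz_kV_k+o(\rho)$. The Hadamard differentiability of $G$ now gives \eqref{goal}.

\medskip\noindent\emph{Step 6: the case $\kappa>1$.}
By \eqref{scales}, $\bar\Delta^\kappa=o(\rho)$. On $\mathcal E$, (Ar)$_\kappa$ and \eqref{size} give
\begin{gather*}
\int_0^T\|\mathcal R^\eps(s,y(s))\|\,ds\le C(\bar\Delta^\kappa+\tau\eps^\kappa)=o(\rho),\\
G(x_0(T)+y(T)+e)=G(x_0(T))+\Lambda y(T)+o(\rho).
\end{gather*}
We apply $\Lambda$ to the variation of constants formula at $T$. On the bracket slots, $\psi$ contributes zero by \eqref{orth}. From \eqref{needle} and \eqref{bracket} we get
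\[
\Lambda y_z(T)=b\rho\sum_kz_k\Lambda V_k+\mathfrak M(z)+o(\rho),\qquad\mathfrak M(z):=\sum_Q\sigma_Q\,\ell_Q(z)\,y_z(s_Q),
\]
where $\ell_Q(z):=\int_Q\Lambda R^\eps(T,s)(z_k\tilde w_1B_1+\tilde w_2B_2)(s)\,ds$ for $Q\subset I_k$. The operators $\ell_Q(z)$ do not depend on the signs. Their norms and their Lipschitz constants in $z$ are $O(\eps)$. It remains to choose signs in $\mathcal E$ with $\sup_z|\mathfrak M(z)|=o(\rho)$.

If $\kappa=2$, then $n=1$ and $\bar\Delta=o(\eps)$. So $|\mathfrak M(z)|\le C\eps\bar\Delta=o(\rho)$ on all of $\mathcal E$.

Let $\kappa<2$. Define $\widetilde{\mathfrak M}(z)$ by deleting from $\mathfrak M(z)$ the terms for which $\|y_z(s_Q)\|>C_0\bar\Delta$. By \eqref{size}, $\widetilde{\mathfrak M}=\mathfrak M$ on $\mathcal E$. The vector $y_z(s_Q)$ depends only on the signs of the cells which precede $Q$. So each coordinate of $\widetilde{\mathfrak M}(z)$ is a sum of at most $Nn$ martingale differences bounded by $C\eps\rho^{1/\kappa}$. As $n\eps^2=\rho$, Azuma's inequality gives, for some $c>0$,
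\[
\mathbb P\big(|\widetilde{\mathfrak M}(z)|>\rho^{1/2+1/\kappa}|\log\rho|\big)\le C\exp(-c|\log\rho|^2).
\]
Take a $\rho^2$-net of $[0,1]^N$ with $O(\rho^{-2N})$ points. The sum of these probabilities over the net tends to $0$. So, for small $\eps$, some choice of signs in $\mathcal E$ avoids all these events. By \eqref{crude}, $\mathfrak M$ is Lipschitz in $z$ with constant $O(1)$. For this choice,
\[
\sup_z|\mathfrak M(z)|\le\rho^{1/2+1/\kappa}|\log\rho|+C\rho^2=o(\rho),
\]
because $1/\kappa>1/2$. This proves \eqref{goal}.

\medskip\noindent\emph{Step 7: return to piecewise continuous controls.}
Fix $\eps$ and the signs, and write $\bar x_z:=x_0+y_z$. On a needle slot we use the notation $S=[0,T]$, $v_1\equiv\zeta_k$. On any slot, let $c_j(s,z)$ be the mass assigned to $v_j(s)$ in Step 2, with $c_j=0$ off $S$.

Cut the slots into finitely many left-closed, right-open intervals $P$. If $P\cap S=\emptyset$, put $u_z:=u_0$ on $P$. Otherwise fix $s_P\in P\cap S$. Give $u_z$ the values $v_j(s_P)$ on consecutive left-closed, right-open subintervals of lengths $\int_Pc_j(s,z)\,ds$, starting from the left end of $P$. Put $u_z:=u_0$ on the rest of $P$ and outside the slots. Then $u_z\in NPC^0([0,T],U)$, its values lie in $M$, and $|\{u_z\ne u_0\}|\le N\tau$.

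The mappings $(s,s',z)\mapsto f(s,\bar x_z(s),v_j(s'))$ and $(s,z)\mapsto f(s,\bar x_z(s),u_0(s))$ are uniformly continuous for $s\in\overline{I_k}$, $s'\in S$, $z\in[0,1]^N$. Hence, as the mesh tends to $0$, the mean value of $f(s,\bar x_z(s),u_z(s))-\bar x_z'(s)$ over $P$ tends to $0$, uniformly in $P$ and $z$. This integrand is bounded, so
\[
\sup_{t,z}\Big\|\bar x_z(t)-\xi_0-\int_0^tf(s,\bar x_z(s),u_z(s))\,ds\Big\|\longrightarrow0 .
\]
By (Av2), \eqref{crude} and Gronwall's lemma, for a fine enough mesh the trajectory $x_z$ of $u_z$ exists on $[0,T]$, belongs to $PC^1$, and satisfies $\|x_z-\bar x_z\|_\infty\le\rho^2$. The switching times depend continuously on $z$, so Gronwall's lemma also shows that $z\mapsto x_z(T)$ is continuous. Finally \eqref{goal} gives \eqref{expan}.
\end{proof}

We can now prove the theorem. Let $\Gamma\subset\R^{l+m+q}$ be the convex cone generated by $\Lambda\mathcal V$. Call \emph{active} the first $l$ coordinates and those of the constraints with $g^\alpha(x_0(T))=0$. Let $\mathcal C$ be the cone of the vectors whose active coordinates are nonnegative and whose last $q$ coordinates vanish.

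Suppose that $\Gamma-\mathcal C=\R^{l+m+q}$. Let $\Pi\subset\R^q$ be a simplex with $0$ in its interior ($\Pi=\{0\}$ if $q=0$). Each vertex of $\Pi$ is the last block of an element of $\Gamma$ whose active coordinates are at least $1$. These elements are nonnegative combinations of finitely many vectors $\Lambda V_1,\dots,\Lambda V_N$. Using barycentric coordinates, we find $c>0$ and an affine map $z:\Pi\to[0,1]^N$ such that $\sum_kz_k(e)\Lambda V_k$ has last block $ce$ and active coordinates at least $c$.

Apply Lemma \ref{key}. For small $\eps$ the mapping
\[
e\longmapsto e-\frac{h(x_{z(e)}(T))}{bc\rho}
\]
is continuous on $\Pi$, by (At). It tends uniformly to $0$ by \eqref{expan}, so for small $\eps$ it maps $\Pi$ into itself. At a fixed point, given by Brouwer's theorem, we have $h(x_{z(e)}(T))=0$. By \eqref{expan}, all the active coordinates of $G$ have strictly increased, and the other inequality constraints still hold. Letting $\eps\to0$, we contradict Definition \ref{defopt}.

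The convex cone $\Gamma-\mathcal C$ is therefore not the whole space, and some nonzero $(\theta,\lambda,\mu)$ is nonpositive on it. This linear form is nonnegative on $\mathcal C$, which gives (Si) and (S$\ell$). Put $p(t):=(\theta,\lambda,\mu)\cdot\Lambda R(T,t)$. Then $p\in PC^1([0,T],E^*)$, and (TC) and (AE.M) hold.

The form is nonpositive on $\Lambda\mathcal V$. The needle vectors give (MP.M) for $t<T$, and the case $t=T$ follows by continuity. The bracket vectors, which occur with both signs, give (GC.M) at every good point. Finally, passing to the left limit in (MP.M) shows that $u_0(t-)$, like $u_0(t)$, maximizes $H_M(t,x_0(t),\cdot,p(t))$. This gives (CH.M). \qed

\subsection{Proof of Theorem \ref{thB}}
We use the standard reduction, as in \cite{HY}. Consider the Mayer problem on $\R^l\times\Omega$ with vector field $\hat f$, initial state $(0,\xi_0)$, objectives $(\varsigma,\xi)\mapsto\varsigma_i+g_i^0(\xi)$ and the same terminal constraints. Its admissible processes correspond to those of $(\mathcal B)$, with the same controls and the same values of the objectives. It satisfies the assumptions of Theorem \ref{thM}.

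The space $\R^l\times E$ has the same types as $E$. A regular balanced family of $(\mathcal B)$ is a regular balanced family of the new problem, as one sees by replacing $F_Q$ with $\R^l\times F_Q$. Since $\hat f$ does not depend on $\varsigma$, (AE.M) and (TC) show that the adjoint function has the form $(\theta,p(t))$. The new Hamiltonian is then $H_B$, and each conclusion of Theorem \ref{thM} becomes the corresponding conclusion of Theorem \ref{thB}. \qed

\subsection{Proof of Corollary \ref{coraff}}
Let $O$ be a small open interval with endpoint $t$, on the right of $t$ if $t<T$ and on the left otherwise, on which $u_0$ is continuous. For small $c>0$ and $s\in O$, the controls
\[
v_1(s):=u_0(s)+c(\zeta-u_0(t)),\qquad v_2(s):=u_0(s)+c(\zeta'-u_0(t)),
\]
together with $v_3:=2u_0-v_1$ and $v_4:=2u_0-v_2$, take their values in $U$. With equal weights they form a balanced family on each compact subinterval of $O$. As $\hat f$ is affine in the control,
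\[
a_1(s)=c\,[f(s,x_0(s),\zeta)-f(s,x_0(s),u_0(t))],
\]
and similar formulas hold for $a_2(s)$ and $K(s,v_i(s))$. The family is regular by Remark \ref{remreg}. So \eqref{goh} holds almost everywhere in $O$. We divide it by $c^2$ and let $s\to t$. \qed

\section{Proof of the sharpness results}
\subsection{Proof of Theorem \ref{thS}}
Write $r:=r_E$. The hypotheses imply $0<\gamma<1$. Let $U$ be the closed unit disc. For $u\in NPC^0([0,1],U)$ and $\xi(t):=\int_0^tu$, put
\[
\mathcal A(u):=\int_0^1\det(\xi(t),u(t))\,dt .
\]
For $j\ge0$ and $k\in\mathbb Z$, let
\[
\phi_{j,k}(t):=\max(0,1-|2^jt-k|),\qquad c_{j,k}:=\int_0^1\phi_{j,k}u\in\R^2 .
\]
Then $|c_{j,k}|\le2^{-j}$, and $c_{j,k}=0$ unless $0\le k\le2^j$. We regard $c_j:=(c_{j,k})_k$ as an element of $X_j:=(\R^2)^{2^j+1}$, with the norms $\|c_j\|_s:=(\sum_k|c_{j,k}|^s)^{1/s}$.

\begin{lemma}\label{lemarea}
$|\mathcal A(u)|\le\sum_{j\ge0}\|c_j\|_2^2$.
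\end{lemma}

\begin{proof}
Let $\mathcal A_j:=\sum_{k<k'}\det(c_{j,k},c_{j,k'})$. It is the integral over $[0,1]^2$ of $\det(u(s),u(t))$ against the kernel $\sum_{k<k'}\phi_{j,k}(s)\phi_{j,k'}(t)$. This kernel lies in $[0,1]$ and tends to $\mathbf 1_{s<t}$ off the diagonal. So $\mathcal A_j\to\mathcal A(u)$.

For a finite list of vectors of $\R^2$, consider the sum $\sum_{i<i'}\det(e_i,e_{i'})$. It does not change when a vector is replaced by its two halves. When three consecutive vectors are replaced by their sum, it changes by at most the sum of their squared norms. Since
\[
c_{j,k}=\tfrac12c_{j+1,2k-1}+c_{j+1,2k}+\tfrac12c_{j+1,2k+1},
\]
we get $|\mathcal A_{j+1}-\mathcal A_j|\le\|c_{j+1}\|_2^2$. Also $|\mathcal A_0|\le\|c_0\|_2^2$. Summation concludes the proof.
\end{proof}

\begin{lemma}\label{lemsum}
There is $C=C(\kappa,r,\gamma)$ with the following property. If $n\ge0$, $\delta\ge0$ and $\|c_j\|_r\le2^{j\gamma}\delta$ for all $j\ge n$, then $\sum_{j\ge n}\|c_j\|_2^2\le C\delta^\kappa$.
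\end{lemma}

\begin{proof}
We may suppose $\delta>0$. For $j\ge n$ we have the three bounds
\[
\|c_j\|_2^2\le2^{1-j},\qquad\|c_j\|_2^2\le2^{j(r+\gamma r-2)}\delta^r,\qquad\|c_j\|_2^2\le2^{2j\gamma}\delta^2 .
\]
The first two come from $|c_{j,k}|\le2^{-j}$, and the third from $\|c_j\|_2\le\|c_j\|_r$.

If $\kappa=r$, then $\gamma<2/r-1$, and the second bound is summable. If $\kappa\ne r$, the bounds remain true when $\gamma$ is increased to $\gamma^*(\kappa,r)$, and we use them with this value.

If $\kappa<r$, the second bound is $2^{j(r/\kappa-1)}\delta^r$. We use it for $2^j\le\delta^{-\kappa}$, and we use the first bound for the other $j$. Both geometric sums are $O(\delta^\kappa)$.

If $\kappa>r$, we use the third bound $2^{2j(2/\kappa-1)}\delta^2$ for $2^j\le\delta^{-\kappa/2}$, and the second bound $2^{-2j(1-r/\kappa)}\delta^r$ for the other $j$. Again both geometric sums are $O(\delta^\kappa)$.
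\end{proof}

\noindent\emph{The dynamics.} Identify $E$ with $\R^2\times E_0$, where $E_0$ is a closed subspace of codimension 2. Choose $\delta_j>0$ with $\prod_j(1+\delta_j)\le2$. We construct linear maps $\iota_j:X_j\to E_0$ by induction. Let $Z_j:=\sum_{i<j}\iota_i(X_i)$, and let $F_j\subset E_0$ be given by Mazur's lemma for $Z_j$ and $\delta_j$. We have $r_{F_j}=r$, and $(X_j,\|\cdot\|_r)$ is $\sqrt2$-isomorphic to a finite-dimensional $\ell^r$ space. So the Maurey--Pisier theorem provides $\iota_j:X_j\to F_j$ with
\[
\|c\|_r\le\|\iota_jc\|\le2\|c\|_r .
\]
In a convergent series $\sum_je_j$ with $e_j\in\iota_j(X_j)$, each partial sum has norm at most twice that of the whole sum. Hence
\begin{equation}\label{block}
\|e_i\|\le4\Big\|\sum_je_j\Big\|\qquad\text{for all }i.
\end{equation}

Define
\[
\Xi(t)\zeta:=\sum_{j\ge0}2^{-j\gamma}\,\iota_j\big((\phi_{j,k}(t)\zeta)_{0\le k\le2^j}\big).
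\]
We have $\sum_k\phi_{j,k}=1$ and $\sum_k|\phi_{j,k}(t)-\phi_{j,k}(t')|\le2\min(1,2^j|t-t'|)$. So the series converges uniformly, and
\[
\|\Xi(t)-\Xi(t')\|\le4\sum_j2^{-j\gamma}\min(1,2^j|t-t'|)\le C|t-t'|^\gamma .
\]
Along \eqref{sys} we have $\eta(1)=\sum_j2^{-j\gamma}\iota_jc_j$. Applying \eqref{block} to $\eta(1)-e$ with $e\in Z_n$, we get
\[
\|c_j\|_r\le4\cdot2^{j\gamma}\dist(\eta(1),Z_n)\qquad(j\ge n).
\]
With $Z_0=\{0\}$, this gives in particular $\|c_j\|_2\le4\cdot2^{j\gamma}\|\eta(1)\|$ for all $j$. Put $\Theta_n:=16\sum_{j<n}4^{j\gamma}$, so that $\Theta_0=0$. By Lemmas \ref{lemarea} and \ref{lemsum}, there is $C$ such that, for every control and every $n\ge0$,
\begin{equation}\label{major}
|\mathcal A(u)|\le\Theta_n\|\eta(1)\|^2+C\dist(\eta(1),Z_n)^\kappa .
\end{equation}

\medskip\noindent\emph{The objectives.} If $\kappa>1$, put $\Phi(\eta):=C\|\eta\|^\kappa$. If $\kappa=1$, let $Z$ be the closure of $\bigcup_nZ_n$, and put
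\[
d_n(\eta):=\dist(\eta,Z_n)-\dist(\eta,Z),\qquad\Phi(\eta):=\inf_n\big[\Theta_n\|\eta\|^2+Cd_n(\eta)\big].
\]
The continuous functions $d_n$ decrease to $0$, uniformly on compact sets by Dini's theorem. Moreover, for $t>0$ and all $n$,
\[
0\le\Phi(t\eta)/t\le t\,\Theta_n\|\eta\|^2+Cd_n(\eta).
\]
So in both cases $\Phi(0)=0$ and $D_H\Phi(0)=0$. Since $\eta(1)\in Z$, \eqref{major} gives $\mathcal A(u)\le\Phi(\eta(1))$.

Take $\Omega=E$, $m=q=0$ and, for every $i$,
\[
f_i^0(t,(\xi,\eta),\zeta):=\det(\xi,\zeta),\qquad g_i^0(\xi,\eta):=-\Phi(\eta).
\]
Then $J_i=\mathcal A(u)-\Phi(\eta(1))\le0$, with equality for the null process. The field $f$ does not depend on the state, and $f_i^0$ is linear in it. So (i) and (ii) hold.

\medskip\noindent\emph{Failure of the Goh condition.} By (TC) and (AE.B) we have $p=0$. By (NN) and (Si) we have $\bar\theta:=\sum_i\theta_i>0$. Therefore
\[
K(t,\zeta')\cdot a(t,\zeta)=\bar\theta\det(\zeta,\zeta').
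\]
The constant controls $v_1=(1,0)$, $v_2=(0,1)$, $v_3=-v_1$, $v_4=-v_2$, with equal weights, form a $\gamma$-H\"older balanced family on $[0,1]$. At every $t$ the two sides of \eqref{goh} are $\bar\theta$ and $-\bar\theta$. This proves (iii).

If one wants $m,q\ge1$, as in \cite{HY}, one may add $g^1\equiv1$ and take for $h^1$ the first coordinate of $\xi$. Then (S$\ell$) gives $\lambda=0$, (MP.B) gives $\mu=0$, and the argument is unchanged. \qed

\subsection{Proof of Corollary \ref{corchar}}
If $\gamma>\gamma^*(\kappa,r_E)$, then $\mathrm G(\kappa,\gamma)$ follows from Theorem \ref{thB} and Remark \ref{remreg}. In the other cases covered by (ii), Theorem \ref{thS} gives a counterexample. For (i), note that $\gamma^*(1,r_E)=1/r_E$, and that the excluded case $\gamma=r_E=1$ cannot occur when $\gamma<1$. \qed

\subsection{Proof of Proposition \ref{propend}}
Consider a $1$-H\"older balanced family for a problem in $\ell^1$. The curves $a_1,a_2$ extend to Lipschitz curves on $\R$. These are differentiable almost everywhere, because $\ell^1$ has the Radon--Nikod\'ym property. By Egorov's theorem, $S$ is, up to a null set, a countable union of compact sets on which the difference quotients converge uniformly. On each of these sets $a_i$ is $1$-flat: take for $F_Q$ the span of $a_i(s_0)$ and $a_i'(s_0)$, where $s_0\in Q$ is a point of the set. The restricted families are regular, and Theorem \ref{thB} gives \eqref{goh}.

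Now let $E_0=L^1([0,1],\R^2)$ and $\Xi(t)\zeta:=\mathbf 1_{[t,1]}\zeta$. Then $\Xi$ is Lipschitz, and along \eqref{sys} the vector $\eta(1)$ is the function $\xi(\cdot)$. For $\varphi\in C^1_c(]0,1[,\R^2)$, an integration by parts gives
\[
|\mathcal A(u)|\le\|\xi-\varphi\|_{L^1}+\|\varphi'\|_\infty\|\xi\|_{L^1}.
\]
So $\mathcal A(u)\le\Phi(\eta(1))$, where $\Phi(\eta):=\inf_\varphi[\,\|\eta-\varphi\|_{L^1}+\|\varphi'\|_\infty\|\eta\|_{L^1}]$. If $\eta_k\to\eta$ and $t_k\downarrow0$, the test function $t_k\varphi$ shows that
\[
\limsup_k\Phi(t_k\eta_k)/t_k\le\|\eta-\varphi\|_{L^1},
\]
and the right-hand side can be made arbitrarily small. Hence $\Phi(0)=0$ and $D_H\Phi(0)=0$. With this $\Phi$, the objectives and the balanced family used for Theorem \ref{thS} show that $\mathrm G(1,1)$ fails. \qed

\end{document}
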